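# Short Likelihood-Ratio Proofs for Shortest Path Interdiction with Path-Only Feedback

Claude

*Autonomous unpublished manuscript*

Borrero, Sauré, and Vidal-Romero establish an instance-dependent logarithmic regret lower bound for an interdictor who sees only the evader's route. We prove this result at full strength using only the concavity of the logarithm. The argument weights the likelihood ratio by one plus the number of optimal plays and applies Jensen's inequality once. It needs no test event, data-processing inequality, or Bernoulli divergence. We also give short, self-contained proofs of the other two theorems of that paper. Counting empirical frequencies yields the logarithmic guarantee for Identifying-Exploration Greedy with a smaller exploration threshold. An explicit certificate and linear programming duality yield the exponential-cone formula for the lower-bound constant, with no Slater condition.

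*Key words:* network interdiction, partial monitoring, regret lower bounds, likelihood ratios

## 1. Introduction

**Motivation and Objective.** An interdictor who observes routes but not costs may have to play unattractive actions in order to learn. Borrero et al. (2026) quantify this price. Their main result is an information floor: a consistent policy must collect about $\log T$ units of information against each environment that calls for different actions. The floor yields a regret lower bound in the tradition of Lai and Robbins (1985). Our objective is a simpler proof of it.

**Model and Research Question.** Each period, the interdictor blocks some arcs, a cost scenario is drawn from an unknown law, and the evader takes a cheapest remaining path. Only that path is revealed. The standard short proofs of floors of this kind reduce the history to a binary experiment and then estimate the divergence of that experiment. We ask whether the reduction is needed.

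**Main Contributions.** We reprove all three theorems of Borrero et al. (2026) and keep their numbering. None of their results is used in our proofs. Table 1 compares the arguments.

First, we prove the information floor (Theorem 1) by one chain of three inequalities. Let $N$ count the plays that are optimal in the true environment. The proof compares $\log(1+N)$ in the two environments: its mean is about $\log T$ in the true one, while the logarithm of the mean of $1+N$ is $o(\log T)$ in the alternative. Jensen's inequality bounds the difference by the information collected.

Second, we prove the regret guarantee for Identifying-Exploration Greedy (Theorem 2) without citing a concentration inequality. The sufficient exploration multiplier loses the factor $s_{\max}|\mathcal E|$, the largest response-set size times the number of exploratory actions.

Third, we prove the exponential-cone reformulation (Theorem 3) by writing down its nonlinear variables explicitly. What remains is a linear program.

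**Table 1.** Ingredients of the proofs. All three proofs of Theorem 1 also compute the mean of the log-likelihood ratio.

| Result | Proof | Ingredients |
|---|---|---|
| Theorem 1 | Borrero et al. (2026) | Test event, two Markov bounds, log-sum inequality, Bernoulli divergence estimate |
| | Method of Garivier et al. (2019) | Enlarged probability space, data processing, Bernoulli divergence estimate |
| | Appendix A | Concavity of the logarithm |
| Theorem 2 | Borrero et al. (2026) | Least-squares stability, Hoeffding's inequality, union bounds over actions and paths |
| | Appendix B | Projection onto a convex set, counting |
| Theorem 3 | Borrero et al. (2026) | Cell cover, extended-value closure lemma, Lagrangian dual, convex strong duality under a Slater condition |
| | Appendix C | Cell cover, one directional derivative, linear programming duality |

**Organization of the Manuscript.** Section 2 discusses earlier proofs, and Section 3 sets up the model. Sections 4, 5, and 6 state the three theorems and explain the arguments. Complete proofs follow the references, in the Electronic Companion.

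**Notation.** We use $[m]:=\{1,\dots,m\}$, the probability simplex $\Delta^{m-1}\subseteq\mathbb R^m$, and the Euclidean norm $\|\cdot\|$. Relative entropy is $D(\cdot\|\cdot)$, with $0\log(0/a)=0$; it is nonnegative and vanishes exactly when its arguments agree. Absolute continuity is written $\ll$, and an infeasible minimization has value $+\infty$.

## 2. Literature Review

The tools we use are classical. We record their origin and the proofs closest to ours.

**Instance-Dependent Lower Bounds.** The change-of-measure method is due to Lai and Robbins (1985), and Graves and Lai (1997) developed it for structured problems. Komiyama et al. (2015) give the floor and the associated allocation problem for finite stochastic partial monitoring with a unique optimal action. The textbook proof applies the Bretagnolle–Huber inequality to a test event (Lattimore and Szepesvári 2020, Chapter 16).

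Closest to our argument, and the simplest earlier proof we know, is that of Garivier et al. (2019). It remains the route taken in recent work (Balsubramani 2026). The idea of using a play count in place of a test event is theirs. They turn the normalized count into a Bernoulli variable on an enlarged space, apply data processing, and bound the resulting Bernoulli divergence from below. We keep the count and omit these three operations.

**Variational Inequalities.** Our Jensen step is the elementary half of the variational formula of Donsker and Varadhan (1975). Gerchinovitz et al. (2020) use the Bernoulli case of that formula, after a binary reduction, to obtain Fano-type inequalities. Degenne and Serré (2026) recover the usual bandit lower bounds from bounds on the expected logarithm of e-variables. What we add is the test function $\log(1+N)$, which makes both terms of the formula immediate from consistency. We have not seen the floor proved in this way.

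**Types and Dual Certificates.** The counting bound in Appendix B is the method of types (Cover and Thomas 2006, Chapter 11), which we derive in the form needed. Van Parys and Golrezaei (2020) use convex duality to make the lower-bound problem for structured bandits finite. The certificate in Appendix C adapts the first-order property of the reverse information projection (Li 1999, Larsson et al. 2024). Borrero et al. (2026) note the likelihood-ratio form of the multipliers in a two-path example; we take that form as the starting point of the general proof.

We also retain several elementary steps from Borrero et al. (2026): the subsequence argument for Corollary 1, the reduction of greedy mistakes to estimation error under a deterministic schedule, and the challenger cells with their closure by line segments.

## 3. Model Formulation

This section recalls the model of Borrero et al. (2026).

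**Model Primitives.** An action is a set of at most $K$ arcs to block in a directed network, and $\mathcal B$ is the finite set of actions. No action disconnects the source from the sink. Cost vectors are drawn independently across periods from known scenarios $c_1,\dots,c_m$. Their law $p$ is an unknown member of a model class $\mathcal M\subseteq\Delta^{m-1}$. Given action $B$ and scenario $k$, the evader takes a shortest path $S(B,c_k)$, selected by a fixed tie-breaking rule. Its cost $r_{B,k}$ is the interdictor's payoff, and $r_B:=(r_{B,k})_{k\in[m]}$.

**Path-Only Feedback.** Let $\mathcal S_B:=\{S(B,c_k):k\in[m]\}$. Under a law $q$, action $B$ reveals the path $S\in\mathcal S_B$ with probability
$$P_{B,S}(q):=\sum_{k:\,S(B,c_k)=S}q_k .$$
These probabilities form a vector $P_B(q)=M_Bq$, where $M_B$ is a zero–one matrix whose columns sum to one. The information that $B$ provides against $q$ is $I_B(p,q):=D(P_B(p)\|P_B(q))$.

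**Policies and Regret.** The gap of $B$ is $\Delta_B(q):=\max_{B'}r_{B'}^\top q-r_B^\top q$, and $\mathcal B^*(q)$ is the set of actions with zero gap. A policy $\pi$ draws the action $B^t$ from a law $\pi_t(\cdot\mid H^{t-1})$, where $H^t=(B^1,S^1,\dots,B^t,S^t)$ lists the actions and observed paths. Suppressing $\pi$ in probabilities and expectations, we have
$$\mathbb P_q(h^T)=\prod_{t=1}^T\pi_t(B^t\mid h^{t-1})\,P_{B^t,S^t}(q)\tag{1}$$
for each of the finitely many histories $h^T$. If $\tau(B,T)$ counts the plays of $B$ through period $T$, the regret is
$$\mathcal R^\pi(T,q)=\sum_{B\in\mathcal B}\mathbb E_q[\tau(B,T)]\,\Delta_B(q).$$
Consistency under $q$ means that $\mathcal R^\pi(T,q)=o(T^\alpha)$ for all $\alpha>0$. Consistency over $\mathcal M$ means consistency under each of its members.

## 4. The Logarithmic Lower Bound

This section states the main theorem and the regret bound that follows from it.

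**THEOREM 1 (Information Floor).** *Let $p,q\in\Delta^{m-1}$ satisfy $\mathcal B^*(p)\cap\mathcal B^*(q)=\emptyset$ and $P_B(p)\ll P_B(q)$ for all $B\in\mathcal B$. Every policy that is consistent under both $p$ and $q$ satisfies*
$$\liminf_{T\to\infty}\frac{\sum_{B\in\mathcal B}\mathbb E_p[\tau(B,T)]\,I_B(p,q)}{\log T}\ge1 .$$

Let $N$ be the number of periods up to $T$ in which the policy plays in $\mathcal B^*(p)$. Appendix A shows that
$$\sum_{B\in\mathcal B}\mathbb E_p[\tau(B,T)]\,I_B(p,q)\ \ge\ \frac{\mathbb E_p[N]}{T}\log(1+T)-\log\big(1+\mathbb E_q[N]\big).\tag{2}$$
Consistency under $p$ makes the first term on the right asymptotic to $\log T$, and consistency under $q$ makes the second negligible.

**REMARK 1.** Inequality (2) can also be deduced from inequality (6) of Garivier et al. (2019) together with the Bernoulli variational formula, so it is not a stronger bound. Its merit is that it gives the sharp constant and can be proved without either result.

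### 4.1. From the Floor to Regret

Let $\mathcal Q_{\mathcal M}(p)$ consist of the laws $q\in\mathcal M$ with the following properties:

1. $\mathcal B^*(p)\cap\mathcal B^*(q)=\emptyset$;
2. $I_B(p,q)=0$ for all $B\in\mathcal B^*(p)$;
3. $P_B(p)\ll P_B(q)$ for all $B\in\mathcal B$;
4. $I_B(p,q)>0$ for some $B\in\mathcal B$.

The least cost of meeting the floor against all of them is
$$\kappa^*_{\mathcal M}(p):=\inf_{x\ge0}\Big\{\sum_{B\notin\mathcal B^*(p)}x_B\Delta_B(p)\ :\ \sum_{B\notin\mathcal B^*(p)}x_BI_B(p,q)\ge1\quad\forall q\in\mathcal Q_{\mathcal M}(p)\Big\}.\tag{3}$$

**COROLLARY 1 (Regret Lower Bound).** *For every $\mathcal M\subseteq\Delta^{m-1}$, every $p\in\mathcal M$, and every policy $\pi$ consistent over $\mathcal M$,*
$$\liminf_{T\to\infty}\frac{\mathcal R^\pi(T,p)}{\log T}\ge\kappa^*_{\mathcal M}(p).$$

## 5. Logarithmic Regret under Identifying Exploration

We turn to the upper bound. In this section $\mathcal M$ is closed and convex, which includes the polytopes considered by Borrero et al. (2026). For a nonempty $\mathcal E\subseteq\mathcal B$, let $M_{\mathcal E}$ stack the matrices $M_B$, $B\in\mathcal E$. The set $\mathcal E$ is *identifying* if $q\mapsto M_{\mathcal E}q$ is injective on $\mathcal M$.

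Given $\beta>0$, put $g_t:=\max\{1,\lceil\beta\log t\rceil\}$. In period $t$, Identifying-Exploration Greedy acts as follows.

- *Forced period.* If some action of $\mathcal E$ has had fewer than $g_t$ forced plays, it plays the first such action in a fixed order.
- *Greedy period.* Otherwise, it stacks the empirical path frequencies from the forced plays of each $B\in\mathcal E$ into a vector $Y$. It selects $\widehat p\in\arg\min_{q\in\mathcal M}\|Y-M_{\mathcal E}q\|$ and plays an action maximizing $r_B^\top\widehat p$.

Assume that $\mathcal M$ has at least two points and that some action is suboptimal under $p$. With $\mathcal V_{\mathcal M}:=\operatorname{span}(\mathcal M-\mathcal M)$, define
$$\Delta_{\min}:=\min_{B\notin\mathcal B^*(p)}\Delta_B(p),\qquad \rho:=\max_{B\notin\mathcal B^*(p)}\ \min_{B^*\in\mathcal B^*(p)}\|r_{B^*}-r_B\|,\qquad \sigma:=\min_{v\in\mathcal V_{\mathcal M},\,\|v\|=1}\|M_{\mathcal E}v\|.$$
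The first two are positive. So is $\sigma$ when $\mathcal E$ is identifying: the set $\mathcal M-\mathcal M$ is convex and symmetric, so every vector of $\mathcal V_{\mathcal M}$ is a multiple of a difference of two points of $\mathcal M$. Borrero et al. (2026) append a row of ones to $M_{\mathcal E}$. That row vanishes on $\mathcal V_{\mathcal M}$ and does not affect $\sigma$.

**THEOREM 2 (Regret of Identifying Exploration).** *In this setting, let $p\in\mathcal M$ and let $\mathcal E$ be identifying. If $\beta>2\rho^2/(\sigma^2\Delta_{\min}^2)$, there is a finite constant $C$, independent of $T$, such that*
$$\mathcal R^{\rm IE}(T,p)\le g_T\sum_{B\in\mathcal E}\Delta_B(p)+C=O(\log T).$$

The original threshold is ours multiplied by $s_{\max}|\mathcal E|$, where $s_{\max}:=\max_{B\in\mathcal E}|\mathcal S_B|$. Theorem 2 therefore contains the original statement. In Appendix B, the number of paths enters only through a power of $\log t$, which does not affect summability. We claim no improvement in the additive constant $C$.

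## 6. The Lower-Bound Constant as a Conic Program

This section takes $\mathcal M=\Delta^{m-1}$ and drops the subscript $\mathcal M$. We keep the identifiability hypothesis of Borrero et al. (2026).

**ASSUMPTION 1 (Local Path-Identifiability).** *Every $q\in\Delta^{m-1}$ with $\mathcal B^*(p)\cap\mathcal B^*(q)=\emptyset$ has $I_B(p,q)>0$ for some $B\in\mathcal B$.*

For $B'\notin\mathcal B^*(p)$, consider the polytope
$$\mathcal X_{B'}:=\big\{q\in\Delta^{m-1}: M_{B^*}q=P_{B^*}(p),\ \ (r_{B'}-r_{B^*})^\top q\ge0\quad\forall B^*\in\mathcal B^*(p)\big\}.$$
The *challenger cell* $\mathcal Q_{B'}(p)$ consists of the $q\in\mathcal X_{B'}$ for which all the payoff inequalities are strict and $P_B(p)\ll P_B(q)$ for all $B\in\mathcal B$. Let $\mathcal C(p)$ be the set of $B'$ with a nonempty cell. The exponential cone is
$$\mathcal K_{\exp}=\{(u,x,\lambda):x>0,\ xe^{u/x}\le\lambda\}\ \cup\ \{(u,0,\lambda):u\le0\le\lambda\}.$$

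**THEOREM 3 (Exponential-Cone Formula).** *Under Assumption 1, $\kappa^*(p)$ is the optimal value of the following program. Minimize $\sum_{B\notin\mathcal B^*(p)}x_B\Delta_B(p)$ over $x\ge0$, subject to one block of constraints for each $B'\in\mathcal C(p)$:*
$$\sum_{B\notin\mathcal B^*(p)}\ \sum_{S:\,P_{B,S}(p)>0}P_{B,S}(p)(u_{B,S}+x_B)+\sum_{B^*\in\mathcal B^*(p)}\ \sum_{S\in\mathcal S_{B^*}}P_{B^*,S}(p)\,\eta_{B^*,S}\ge1,\tag{4a}$$
$$\sum_{B\notin\mathcal B^*(p)}\lambda_{B,S(B,c_k)}+\sum_{B^*\in\mathcal B^*(p)}\Big(\eta_{B^*,S(B^*,c_k)}+\nu_{B^*}(r_{B'}-r_{B^*})_k\Big)\le0\qquad\forall k\in[m],\tag{4b}$$
$$(u_{B,S},x_B,\lambda_{B,S})\in\mathcal K_{\exp}\qquad\forall B\notin\mathcal B^*(p),\ \forall S\in\mathcal S_B\text{ with }P_{B,S}(p)>0.\tag{4c}$$
*Each block has its own free variables $u,\eta$ and its own nonnegative variables $\lambda,\nu$.*

Appendix C constructs $u$ and $\lambda$ from the law in $\mathcal X_{B'}$ that maximizes a weighted likelihood ratio. The variables $\eta$ and $\nu$ are then the multipliers of a linear program.

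**REMARK 2.** The original theorem also assumes that each nonempty cell meets the relative interior of $\{q\in\Delta^{m-1}:M_{B^*}q=P_{B^*}(p)\ \forall B^*\in\mathcal B^*(p)\}$. Our proof does not use this Slater condition. In fact it always holds, because the cell is relatively open in that convex set and the relative interior is dense in it.

## 7. Concluding Remarks

The information floor follows from Jensen's inequality once the likelihood ratio is weighted by $1+N$. The argument uses only the factorization (1) and the expression of regret through play counts, so it applies to any finite stochastic partial-monitoring game. The other two proofs have practical consequences as well. Identifying exploration can be certified with a smaller multiplier, and the conic program can be used without a relative-interior check.

# Electronic Companion: Proofs

## Appendix A: Proofs for the Logarithmic Lower Bound

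**Proof of Theorem 1.** Put
$$N:=\sum_{B\in\mathcal B^*(p)}\tau(B,T)\in[0,T],\qquad \Lambda:=\prod_{t=1}^T\frac{P_{B^t,S^t}(q)}{P_{B^t,S^t}(p)}.$$
On every history $h$ with $\mathbb P_p(h)>0$, absolute continuity gives $\Lambda(h)>0$, and (1) gives $\mathbb P_p(h)\Lambda(h)=\mathbb P_q(h)$. Hence
$$\begin{aligned}
\log\mathbb E_q[1+N]&\overset{(a)}{\ge}\log\mathbb E_p[(1+N)\Lambda]\\
&\overset{(b)}{\ge}\mathbb E_p[\log(1+N)]+\mathbb E_p[\log\Lambda]\\
&\overset{(c)}{\ge}\frac{\mathbb E_p[N]}{T}\log(1+T)-\sum_{B\in\mathcal B}\mathbb E_p[\tau(B,T)]\,I_B(p,q).
\end{aligned}$$
Here (a) discards the histories that are impossible under $p$, and (b) is Jensen's inequality. In (c), the concave function $\log(1+\cdot)$ lies above its chord on $[0,T]$. Moreover, given $(H^{t-1},B^t)$, the path $S^t$ has law $P_{B^t}(p)$, so the logarithm of the $t$-th factor of $\Lambda$ has conditional mean $-I_{B^t}(p,q)$. This proves (2).

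The plays counted by $T-N$ have positive gaps under $p$, and those counted by $N$ have positive gaps under $q$. Since $\mathcal B$ is finite, consistency gives $\mathbb E_p[N]/T\to1$ and $\mathbb E_q[N]=o(T^\alpha)$ for every $\alpha>0$. Thus $\log(1+\mathbb E_q[N])=o(\log T)$, and dividing (2) by $\log T$ proves the theorem. ∎

**Proof of Corollary 1.** We may assume that the limit inferior is a finite number $\gamma$. Choose horizons along which $\mathcal R^\pi(T,p)/\log T\to\gamma$. The ratios $\mathbb E_p[\tau(B,T)]/\log T$, $B\notin\mathcal B^*(p)$, are bounded along them because the corresponding gaps are positive. Along a subsequence they converge to a vector $x\ge0$ with $\sum_{B\notin\mathcal B^*(p)}x_B\Delta_B(p)=\gamma$.

Theorem 1 applies to each $q\in\mathcal Q_{\mathcal M}(p)$, and the actions of $\mathcal B^*(p)$ carry no information against $q$. Therefore $\sum_{B\notin\mathcal B^*(p)}x_BI_B(p,q)\ge1$. So $x$ is feasible in (3), and $\kappa^*_{\mathcal M}(p)\le\gamma$. ∎

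## Appendix B: Proof for Identifying Exploration

**Proof of Theorem 2.** The forced schedule is deterministic, since it depends only on $t$ and the numbers of earlier forced plays. An action is forced only while its count is below the nondecreasing integer target $g_t$. Forced periods thus cost at most $g_T\sum_{B\in\mathcal E}\Delta_B(p)$. Also, in a greedy period $t$, the vector $Y$ is built from exactly $g_t$ samples per action of $\mathcal E$, all independent.

Fix a greedy period $t$. Write $a:=M_{\mathcal E}p\in\mathbb R^d$, where $d:=\sum_{B\in\mathcal E}|\mathcal S_B|$, and set $\delta:=\sigma\Delta_{\min}/\rho$.

*Step 1 (A Mistake Forces a Deviation).* Suppose that the greedy action $B$ is suboptimal. Choose $B^*\in\mathcal B^*(p)$ with $\|r_{B^*}-r_B\|\le\rho$. Then
$$\Delta_{\min}\overset{(a)}{\le}(r_{B^*}-r_B)^\top(p-\widehat p)\overset{(b)}{\le}\frac{\rho}{\sigma}\|a-M_{\mathcal E}\widehat p\|\overset{(c)}{\le}\frac{\rho}{\sigma}\|a-Y\|.$$
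Inequality (a) holds because $B$ is optimal under $\widehat p$, and (b) uses Cauchy–Schwarz and the definition of $\sigma$. For (c), the point $M_{\mathcal E}\widehat p$ is the projection of $Y$ onto the convex set $M_{\mathcal E}\mathcal M$, and projection does not increase the distance to the point $a$ of that set. A mistake therefore implies $\|Y-a\|\ge\delta$.

*Step 2 (Counting Frequency Vectors).* Let $y$ be a value of $Y$ with positive probability, and let $n_y$ be the number of sample sequences with frequencies $y$. With $0^0=1$, we have $\mathbb P_p(Y=y)=n_y\prod_ja_j^{g_ty_j}$. We also have $n_y\prod_jy_j^{g_ty_j}\le1$, since this is the probability of the same event when paths are sampled from the blocks of $y$. Dividing,
$$\mathbb P_p(Y=y)\le\exp\Big(-g_t\sum_jy_j\log\frac{y_j}{a_j}\Big)\le\exp\Big(-\frac{g_t}{2}\|y-a\|^2\Big).$$
The last inequality sums $y_j\log(y_j/a_j)\ge(y_j-a_j)+\frac12(y_j-a_j)^2$ and uses $\sum_jy_j=\sum_ja_j$. For $a_j>0$, this scalar bound is Taylor's theorem at $a_j$, because $s\mapsto s\log(s/a_j)$ has second derivative $1/s\ge1$ on $(0,1]$. For $a_j=0$, we have $y_j=0$ and both sides vanish.

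The vector $Y$ takes at most $(g_t+1)^d$ values, and $g_t\ge\beta\log t$. A mistake in period $t$ thus has probability at most $(g_t+1)^d\,t^{-\beta\delta^2/2}$. By hypothesis $\beta\delta^2/2>1$, and $g_t=O(\log t)$. Greedy periods therefore contribute at most
$$C:=\max_{B\in\mathcal B}\Delta_B(p)\sum_{t\ge1}(g_t+1)^d\,t^{-\beta\delta^2/2}<\infty.\qquad∎$$

## Appendix C: Proof of the Exponential-Cone Formula

We use linear programming duality in the following form (Schrijver 1986, Section 7.4). If
$$\max\{w^\top q:q\ge0,\ A_1q=b,\ A_2q\ge0\}$$
has finite optimal value $v$, then there exist $\eta$ and $\nu\ge0$ with $w+A_1^\top\eta+A_2^\top\nu\le0$ and $b^\top\eta=-v$.

**Proof of Theorem 3.** We first note that $\mathcal Q(p)$ is the union of the challenger cells. Property 1 of Section 4.1 holds exactly when some $B'\notin\mathcal B^*(p)$ is strictly better under $q$ than every action of $\mathcal B^*(p)$. Properties 2 and 3 are the remaining conditions defining a cell. Property 4 follows from property 1 by Assumption 1.

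The two programs have the same objective, and different blocks share only $x$. It therefore suffices to fix $x\ge0$ and $B'\in\mathcal C(p)$ and to show that block (4) is solvable if and only if
$$F(q):=\sum_{B\notin\mathcal B^*(p)}x_BI_B(p,q)\ge1\qquad\forall q\in\mathcal Q_{B'}(p).\tag{EC.1}$$

Let $j=(B,S)$ range over the pairs appearing in (4c). Write $x_j:=x_B$, $a_j:=P_{B,S}(p)$, and $\ell_j(q):=P_{B,S}(q)/a_j$. On the cell, $\ell_j>0$ and $F=-\sum_ja_jx_j\log\ell_j$. Denote the second double sum in (4a) by $\bar\eta$, so that (4a) reads $\sum_ja_j(u_j+x_j)+\bar\eta\ge1$.

*Step 1 (A Solution of the Block Gives the Information Constraint).* Let $q$ lie in the cell. Multiply (4b) by $q_k$ and sum over $k$. The $\eta$ terms add up to $\bar\eta$, because $M_{B^*}q=P_{B^*}(p)$. The $\nu$ terms are nonnegative, as are the $\lambda$ terms with $P_{B,S}(p)=0$. Hence $\bar\eta\le-\sum_ja_j\lambda_j\ell_j(q)$.

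Next, (4c) implies
$$\lambda_j\ell_j(q)\ge u_j+x_j+x_j\log\ell_j(q).$$
For $x_j>0$, this is $e^s\ge1+s$ at $s=u_j/x_j+\log\ell_j(q)$. For $x_j=0$, it follows from $u_j\le0\le\lambda_j$. Substituting both bounds into (4a) gives
$$1\le\sum_ja_j\big(u_j+x_j-\lambda_j\ell_j(q)\big)\le-\sum_ja_jx_j\log\ell_j(q)=F(q).$$

*Step 2 (The Most Likely Alternative Solves the Block).* Assume (EC.1), and consider the weighted likelihood ratio
$$L(q):=\prod_{j:\,x_j>0}\ell_j(q)^{a_jx_j}.$$
It is continuous on the whole simplex, and on the cell it equals $e^{-F}\in(0,1/e]$. The cell is dense in $\mathcal X_{B'}$, because it is nonempty and contains the open segment from any of its points to any point of $\mathcal X_{B'}$. A maximizer $\bar q$ of $L$ over the compact set $\mathcal X_{B'}$ therefore satisfies $0<L(\bar q)\le1/e$.

For $x_j>0$, define
$$\lambda_j:=\frac{x_j}{\ell_j(\bar q)},\qquad u_j:=-x_j\log\ell_j(\bar q),$$
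and set all other entries of $\lambda$ and $u$ to zero. Then (4c) holds, and $\sum_ja_ju_j=-\log L(\bar q)\ge1$.

Put $w_k:=\sum_{B\notin\mathcal B^*(p)}\lambda_{B,S(B,c_k)}$. For each $q\in\mathcal X_{B'}$, the derivative of $\log L$ at $\bar q$ in the direction $q-\bar q$ is nonpositive:
$$0\ge\sum_{j:\,x_j>0}a_jx_j\Big(\frac{\ell_j(q)}{\ell_j(\bar q)}-1\Big)=w^\top q-\sum_ja_jx_j.$$
Thus the linear program $\max\{w^\top q:q\in\mathcal X_{B'}\}$ has a finite value $v\le\sum_ja_jx_j$. Its constraint $\sum_kq_k=1$ can be omitted, being the sum of the rows of $M_{B^*}q=P_{B^*}(p)$ for any $B^*\in\mathcal B^*(p)$. Linear programming duality now supplies $\eta$ and $\nu\ge0$ satisfying (4b), with $\bar\eta=-v$. Finally,
$$\sum_ja_j(u_j+x_j)+\bar\eta\ \ge\ \sum_ja_ju_j\ \ge\ 1,$$
which is (4a). ∎
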